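# Learning Short Reasoning from Long Rollouts: Minimax Bounds and a Sharp Relative-Budget Threshold for Binary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Wachi et al. (2026) proposed that reinforcement learning with verifiable rewards is governed by the relative budget $\xi=H/\mathbb E[T]$, the ratio of the token budget to the base policy's mean time-to-solution. They analyze local improvement under a length-shaped reward and leave binary rewards open. We study the minimax number of binary-reward rollouts needed to learn to answer within a much shorter test budget $H_0$. The time $T$ is a sum of $K$ hidden waiting times with arbitrary laws, and the verifier lies in an arbitrary finite class. We prove upper and lower bounds in terms of one explicit coefficient. They match up to polynomial factors for all laws when $\xi\ge1$, and for all budgets in the negative binomial model.

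The bounds exhibit a threshold at $\xi=1$. Below it, every learner needs a number of rollouts exponential in the effective number of waiting times. At or above it, the cost is set by the hardest single step, even when short solutions are exponentially rare under the base policy. We also determine the value of online iteration. In the negative binomial model, $m\le K$ iterations reduce the coverage cost $1/\mathbb P[T\le H_0]$ to its $m$-th root and no further. The optimal speed-up therefore grows exponentially over iterations, whereas the known guarantee is linear.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model on reasoning traces that are cut off at a token budget $H$. Wachi et al. (2026) argue that what matters is the relative budget $\xi=H/\mathbb E[T]$, where $T$ is the number of tokens the base policy needs to reach a correct solution. They distinguish deficient, balanced and ample regimes, and they observe a transition near $\xi=1$ in experiments.

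Their theory substitutes reward statistics into the guarantee of one trust-region algorithm (Setlur et al., 2025). It does not show that the regimes constrain other algorithms, and it does not locate the transition beyond $\xi=\Theta(1)$. It also relies on a reward that reveals $T$.

We address these points through the following question. *How many pass/fail rollouts at training budget $H$, collected over $m$ iterations, are needed to learn to solve problems within a test budget $H_0\le H$?* Guarantees based on coverage cost $1/\mathbb P[T\le H_0]$, which is typically exponential in the number of reasoning steps. We show when longer training traces remove this cost.

We use the $K$-insight model behind the gamma analysis of Wachi et al., with an arbitrary waiting-time law for each insight. The learner never observes the insights. Our results are as follows.

**Minimax bounds** (Theorems 5.1 and 5.2). We bound the rollout complexity from both sides through an explicit *bottleneck coefficient*. The algorithm receives one bit per rollout and knows neither $K$, the laws, nor $H_0$. The lower bound covers all learners, including those that see the length-shaped reward.

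**A threshold at $\xi=1$** (Theorem 5.3 and Proposition 5.4).

- **Deficient** ($\xi<1$): every learner needs exponentially many rollouts when there are many comparable insights.
- **Balanced** ($\xi\ge1$): with $K$ iterations, the base policy only has to cover each short step separately.
- **Ample** ($\xi\ge2$): no further increase of the budget improves the coefficient by more than a factor $O(K)$.

**The optimal dynamics of online RL** (Theorem 6.1). In the negative binomial model, a speed-up $\sigma$ in $m\le K$ iterations costs $\exp(KI(1/\sigma)/m)$ rollouts up to polynomial factors. Here $I$ is an explicit rate function. The case $m=1$ separates online RL exponentially from fine-tuning on filtered base samples.

## 2 Related Work

**Coverage and the base model barrier.** Foster et al. (2025) show that coverage by the base model limits efficient exploration. Mousavi-Hosseini and Erdogdu (2026) prove an exponential barrier for outcome rewards and remove it with process rewards. Rajaraman et al. (2026a) and Huang et al. (2026) give algorithms whose cost is governed by sequence-level coverage. We separate the training budget from the test budget and show that coverage at the test budget can be unnecessary.

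**Structure that makes outcome rewards sufficient.** Rajaraman et al. (2026b) reduce sequence coverage to block coverage when the learner can design a curriculum of problems. Our learner verifies only the original problem, and its blocks have hidden, random boundaries. Barzilai et al. (2026) prove polynomial convergence in a step-wise task-selection model, assuming that correct steps have an advantage. Nishikawa and Suzuki (2026) obtain minimax rates for a different model with hierarchical rewards. Jia et al. (2025) relate outcome and process supervision under state-action coverage. We know of no earlier matching bounds in the two budgets and the number of iterations.

**Techniques.** Using the value of a fixed policy as a progress signal is an established idea (Ross and Bagnell, 2014; Laidlaw et al., 2023). Our archive of shortest prefixes follows Go-Explore (Ecoffet et al., 2021). Dividing a rare event into $m$ stages comes from multilevel splitting (Glasserman et al., 1999). Layers that are revealed one round at a time are standard in adaptivity lower bounds (Balkanski and Singer, 2018).

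## 3 Preliminaries and Problem Statement

### 3.1 Reasoning with a Binary Verifier

A prompt $x$ is drawn from a distribution $\rho$. A prefix $s=(x,a_1,\dots,a_u)$ has length $|s|=u$, with tokens in an arbitrary space $\mathcal A$. A verifier maps prefixes to $\{0,1\}$. The time-to-solution $T\in\{1,2,\dots\}\cup\{\infty\}$ of a trace is the length of its first accepted prefix. The true verifier belongs to a known class $\mathcal W$ with $\log|\mathcal W|\le d$, where $d\ge1$.

In one **rollout**, the learner submits a trace of some length $u\le H$ and receives the bit $\mathbb I\{T\le u\}$. Rollouts are grouped into $m$ **iterations**, and all traces of an iteration are chosen before any of its bits are seen. Drawing prompts and sampling the base policy $\pi_b$ from a prefix are not counted as rollouts. The learner returns a policy, which succeeds on a fresh prompt if its trace has $T\le H_0$.

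**Notations.** We write $\mathbb P_b[\cdot\mid s]$ and $\mathbb E_b[\cdot\mid s]$ for continuation of $s$ by $\pi_b$. For a fixed prompt, let
$$\mu=\mathbb E_b[T],\qquad \xi=H/\mu,\qquad q(t)=\mathbb P_b[T\le t],\qquad q=q(H).$$
The constants $c,C>0$ are universal. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of the logarithms of $H$, $m$, $1/\varepsilon$, $1/\theta$ and $1/Q_m$. The last three quantities are introduced below.

## 4 The Bottleneck Framework

### 4.1 Modeling Hidden Insights

**Assumption 4.1 ($K$ insights).** For each prompt there are laws $F_1,\dots,F_K$ on $\{1,2,\dots\}\cup\{\infty\}$ and stopping times $0=T_0,T_1,\dots,T_K=T$, strictly increasing while finite, with the following property. From every prefix that ends at time $T_{k-1}$, the waiting time $T_k-T_{k-1}$ has law $F_k$ under $\pi_b$.

Nothing is assumed about what happens between insights, and the useful tokens may depend on the whole history. The assumption includes these cases:

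- Every task satisfies it with $K=1$.
- Geometric laws give the negative binomial model, whose gamma limit is studied by Wachi et al.
- A Markov search with backtracking on a tree with one solution satisfies it, with $T_k$ the first visit to the $k$-th node of the solution path.
- Laws on $\{1,\infty\}$ describe a model that never recovers from an error.

Let $X_k\sim F_k$ be independent, and put $S_{k,l}=X_{k+1}+\dots+X_l$. The probability of finishing within the training budget, after finding insight $k$ at time $t$, is
$$b_k(t)=\mathbb P[t+S_{k,K}\le H].$$

For given laws, the **minimax rollout complexity** $N^\star$ is the least $N$ with the following property. For every $(\mathcal A,\rho,\pi_b,\mathcal W)$ with $\log|\mathcal W|\le d$, some $m$-iteration learner uses at most $N$ rollouts in total and succeeds with probability at least $3/4$ whenever the true verifier has these laws on every prompt. The probability covers both training and testing.

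### 4.2 Defining the Bottleneck Coefficient

**Definition 4.2 (Bottleneck coefficient).** A *schedule* with $r$ segments consists of integers $0=k_0<\dots<k_r=K$ and $0=t_0\le\dots\le t_r\le H_0$. Its weights are
$$\alpha_j=\mathbb P[S_{k_{j-1},k_j}\le t_j-t_{j-1}],\qquad \beta_j=b_{k_j}(t_j).$$
Maximizing over schedules with at most $m$ segments, define
$$Q_m=\max\min_{1\le j\le r}\alpha_j\beta_j,\qquad Q_m^\infty=\max\min_{1\le j\le r}\alpha_j .$$

The weight $\alpha_j$ is the chance of completing a segment on time, and $\beta_j$ is the chance of then earning a reward. The coefficient $Q_m^\infty$ does not depend on $H$. We also define the coverage of the hardest single step,
$$Q_{\rm step}=\max_{w_1+\dots+w_K\le H_0}\ \min_k\ \mathbb P[X_k\le w_k].$$

**Lemma 4.3 (Basic properties).** Suppose that $q(H_0)>0$.

1. $q(H_0)=Q_1\le Q_m\le\min\{q,Q_m^\infty\}$, and $Q_m^\infty\le q(H_0)^{1/m}$.
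2. $Q_m\ge q\,Q_m^\infty/(8K\log_2(4/q))$.
3. If $m\ge K$, then $Q_{\rm step}\le Q_m^\infty\le KQ_{\rm step}$.

The proof is in Appendix A.

## 5 Rollout Complexity in Different Relative Budget Regimes

### 5.1 Upper and Lower Bounds

The algorithm keeps, for each level of estimated progress, the shortest prefix that attains it. Its inputs are $H$, $m$, numbers $\theta,\varepsilon\in(0,1]$, and an integer time resolution $1\le\delta\le H$. Set
$$H'=H+m(\delta-1),\qquad G=\frac{H'+1}{\delta},\qquad \Lambda=\frac{16m}{\theta}\log_2\frac4\theta\,\log\frac{2m}\varepsilon,$$
and let $\bar\nu$ be the least power of two that is at least $\Lambda$. The archive has one *slot* for each triple $(h,z,\nu)$, where:

- the look-ahead $h\le H'+1$ is a positive multiple of $\delta$;
- the threshold $z\ge\delta\theta/4$ has the form $(H'+1)(1+\frac1{4G})^{-i}$ for an integer $i\ge0$;
- the width $\nu$ belongs to $\{1,2,4,\dots,\bar\nu\}$.

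There are $A=\widetilde O(G^2)$ slots.

**Search.** On a given prompt, every slot starts with the empty prefix. Pass $i$ uses a fitted verifier $\hat W_i$. Let $\hat T_i$ be its time-to-solution, capped at $H'+1$.

1. From each slot, draw $\bar\nu$ independent base continuations to length $H'$.
2. Give each newly generated prefix $s$ the scores $\hat Z_h(s)=\mathbb E_b[(|s|+h-\hat T_i)_+\mid s]$. Inherited positions of a trace keep their earlier scores.
3. Refill each slot $(h,z,\nu)$. The *eligible* traces are the first $\nu$ continuations from every slot of width at most $\nu$. Store the shortest nonempty prefix of an eligible trace with $\hat Z_h\ge z$, or the empty prefix if there is none.

**Training.** Iteration $i$ collects $n$ independent rollouts. For each, draw a prompt, run passes $1,\dots,i-1$, and continue a uniformly random slot with $\pi_b$. Submit the first $u$ tokens, with $u$ uniform on $\{1,\dots,H'\}$. Let $\hat W_i\in\mathcal W$ be any verifier consistent with the $n$ bits.

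**Output.** The learned policy runs all $m$ passes and emits the generated trace with the smallest fitted time-to-solution. Each trace is judged by the verifier of its own pass. The policy never calls the true verifier.

**Theorem 5.1 (Upper bound).** Let Assumption 4.1 hold, with $K$ and the laws allowed to depend on the prompt. Take
$$n=\left\lceil\frac{128\,m^2\Lambda AG\,(d+1)}{\varepsilon}\right\rceil=\widetilde O\!\left(\frac{m^3(H'/\delta)^3\,d}{\theta\,\varepsilon}\right).$$
The algorithm submits traces of at most $H'$ tokens, and for every $H_0\le H$ its output satisfies
$$\mathbb P\big[T>H_0+m(\delta-1)\big]\le\varepsilon+\mathbb P_{x\sim\rho}[Q_m<\theta].$$

The proof is in Appendix B. The choice $\delta=1$ respects both budgets exactly. Since $Q_m=Q_K$ for $m\ge K$, it gives $N^\star=\widetilde O(K^4H^3d/Q_m)$. A larger $\delta$ relaxes both budgets slightly and replaces $H$ by the scale-free ratio $H'/\delta$.

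Taking the *shortest* prefix is the key step. A prefix that runs past an insight may have high value and yet have ruled out a rare fast route to the next insight. The first crossing of a suitable threshold never runs past the insight.

For the lower bound, let $p_*$ be the minimum over $k$ of the probability that $X_k$ takes its smallest possible value.

**Theorem 5.2 (Lower bound).** Fix any laws, any $m\ge1$ and any $H_0\le H$ with $0<q(H_0)\le1/8$. Let $L=\log_2(4/Q_m)$ and $d_0=CK\log(2H/Q_m)$. If $d\ge d_0$, then
$$N^\star\ \ge\ \frac{c\,d}{d_0}\,\max\left\{\frac1q,\ \frac{\max\{p_*,q\}}{K^3L^2\,Q_m}\right\}.$$
This holds even if each rollout reveals $\min\{T,H+1\}$.

The proof is in Appendix C. Under these hypotheses the two theorems give
$$\widetilde\Omega\!\left(\frac{\max\{p_*,q\}}{K^4}\cdot\frac d{Q_m}\right)\ \le\ N^\star\ \le\ \widetilde O\!\left(K^4H^3\cdot\frac d{Q_m}\right).\tag{1}$$
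The bounds match up to polynomial factors whenever $q$ or $p_*$ is at least inverse polynomial. In that case the shaped reward $(H+1-T)_+$ saves at most a polynomial factor over the binary reward.

### 5.2 Three Regimes

Write $a\simeq b$ if both $a/b$ and $b/a$ are bounded by a universal polynomial in $H$ and $\log(2/Q_m)$.

**Theorem 5.3 (Threshold at $\xi=1$).** Assume the hypotheses of Theorem 5.2 and $\mu<\infty$. Let $K_{\rm eff}=\mu^2/\sum_k\mathbb E[X_k^2]$.

1. (Deficient: $\xi<1$) For every $m$,
$$N^\star\ge\frac{cd}{d_0}\exp\!\left(\tfrac12(1-\xi)^2K_{\rm eff}\right).$$
2. (Balanced: $\xi\ge1$) For every $m$, $N^\star\simeq d/Q_m^\infty$. For $m\ge K$, $N^\star\simeq d/Q_{\rm step}$.
3. (Ample: $\xi\ge2$) $Q_m^\infty/(48K)\le Q_m\le Q_m^\infty$, and $N^\star=\widetilde\Omega(d/(K^4Q_m^\infty))$.

The proof is in Appendix D. If the waiting times have comparable means and bounded coefficients of variation, then $K_{\rm eff}=\Theta(K)$. If $Q_{\rm step}$ is also inverse polynomial, the complexity drops from exponential to polynomial at $\xi=1$, whatever the shapes of the laws.

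The base model barrier is an extreme case of a deficient budget. If $X_k=1$ with probability $p$ and $X_k=\infty$ otherwise, then $\xi=0$ and $Q_m=p^K$ for all $m$ and all $H\ge H_0\ge K$.

### 5.3 Concrete Analysis with the Negative Binomial Model

Let every $X_k$ be geometric with parameter $p\in(0,1)$, so that $\mu=K/p$ and $p_*=p$. For $p\le v\le1$ define
$$I(v)=\log\frac1v+\Big(\frac vp-1\Big)\log\frac{1-p/v}{1-p},$$
with $I(p)=\log(1/p)$. In the gamma limit $p\to0$, it tends to $v-1-\log v$.

**Proposition 5.4 (Exact exponents).** Under the hypotheses of Theorem 5.2,
$$\log(N^\star/d)=\log(1/Q_m)+O(\log(H+\mu))$$
for all $H$, $H_0$ and $m$. If $m\ge K$, then
$$\log(N^\star/d)=K\,I(\min\{\xi,1\})+O(\log(H+\mu)).$$

The proof is in Appendix D. The second expression does not depend on $H_0$. At $\xi=1$, polynomially many bits suffice to learn solutions of exactly $K$ tokens, which the base policy produces with probability $p^K$.

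### 5.4 Theoretical Comparison: RL vs. SFT

Supervised fine-tuning (SFT) on verified base samples is a one-iteration learner. Since $Q_1=q(H_0)$, Theorem 5.2 shows that it needs $\widetilde\Omega(d/(K^4q(H_0)))$ rollouts in the worst case when $\xi\ge2$. This is so although at least half of the full-length base traces are then correct.

The same lower bound holds for every $m$ if we keep the law of $T$ and take $K=1$. The law of $T$ alone therefore does not determine the cost of shortening solutions. The gain requires intermediate insights as well as iteration.

## 6 Dynamics of Online RL

We now ask how fast the time-to-solution can fall. Let $\sigma=\mu/H_0$ be the speed-up. A policy that finishes within $H_0$ tokens has, in effect, multiplied its relative budget by $\sigma$.

**Theorem 6.1 (Optimal growth of the speed-up).** In the negative binomial model, let $1\le\xi\le2$ and $m\le K$, and let $H_0=\mu/\sigma<\mu$ be a multiple of $K$.

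1. Under the hypotheses of Theorem 5.2,
$$\log(N^\star/d)=\frac Km\,I(1/\sigma)+O(\log\mu).$$
2. If both budgets are enlarged by a factor $1+\eta$ with $0<\eta\le1$, then $\mathrm{poly}(K,\sigma,1/\eta)\,d\,e^{KI(1/\sigma)/m}$ rollouts suffice. The polynomial does not depend on $p$.

The proof is in Appendix D. For small $p$, and ignoring the lower-order term, the best speed-up from $N$ rollouts in $m$ iterations solves
$$\log\sigma-1+\frac1\sigma=\frac mK\log\frac Nd .$$
It starts as $1+\sqrt{2m\log(N/d)/K}$ and then grows like $(N/d)^{m/K}$.

Wachi et al. (2026, Theorem 6.4) guarantee that the relative budget increases by $m/(2K)-O_K(1)$, in an analysis where every iterate again has a gamma law. That guarantee needs order $K\sigma$ iterations for a large speed-up $\sigma$. Theorem 6.1 needs $K$ iterations and $\mathrm{poly}(K,\sigma)\,d$ binary rewards, and it assumes a law only for the base policy.

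## 7 Conclusion and Future Work

With binary rewards, a training budget equal to the mean time-to-solution replaces coverage of a whole short solution by coverage of its hardest step. With many comparable insights, any fixed smaller fraction of that budget is exponentially costly. The bottleneck coefficient also gives the trade-off between iterations and rollouts.

Three limitations remain. First, the polynomial factors in (1) are not tight, and the bounds can differ by more when $p_*$ and $q$ are both very small. Second, we count verifier calls. The learned policy emits short traces but is computed by a search, and we do not analyze its distillation into a fast model. Third, we do not know whether policy gradient methods attain these rates.

## A Proofs from Section 4

### A.1 Preliminary Lemma

Both main proofs use the fact that a schedule can be tightened so that its finishing probabilities never drop much.

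**Lemma A.1 (Tightening).** Let $q>0$ and consider a schedule with $r$ segments and weights $\alpha_j,\beta_j$. There is a schedule with the same $k_j$ whose weights satisfy $\beta'_j\ge\beta'_i/2$ for $0\le i\le j$, where $\beta'_0=q$, and
$$\alpha'_j\beta'_j\ \ge\ \min\left\{\alpha_j\max\{\beta_j,q/2\},\ \frac{q}{8r\log_2(4/q)}\right\}.$$

*Proof.* We choose $t'_j\le t_j$ in order, starting from $t_0'=0$, so that
$$\beta'_j\ge y_0:=\Big(1-\frac1{2r}\Big)\beta'_{j-1}.$$
Since $(1-\frac1{2r})^r\ge\frac12$, this gives the first claim and $y_0\ge q/2$ at every step.

Put $w=t_j-t_{j-1}$, $\psi(v)=b_{k_j}(t'_{j-1}+v)$ and $Y=\psi(S_{k_{j-1},k_j})$. The function $\psi$ is nonincreasing, and $\mathbb E[Y]=\beta'_{j-1}$.

If $\psi(w)\ge y_0$, take $t'_j=t'_{j-1}+w$. Then $\alpha'_j=\alpha_j$ and $\beta'_j\ge\max\{\beta_j,y_0\}$.

Otherwise, note that $\mathbb E[Y;Y\ge y_0]\ge\beta'_{j-1}-y_0\ge q/(4r)$. At most $\log_2(4/q)$ intervals $[y,2y)$ with $y\ge y_0$ cover $[y_0,1]$. So some $y\ge y_0$ satisfies
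$$y\,\mathbb P[Y\ge y]\ge\frac q{8r\log_2(4/q)}.$$
Let $w'$ be the largest integer with $\psi(w')\ge y$, so that $w'<w$. Take $t'_j=t'_{j-1}+w'$. Then $\alpha'_j=\mathbb P[Y\ge y]$ and $\beta'_j\ge y$. ∎

### A.2 Proof of Lemma 4.3

Every schedule has $\beta_r=1$. Independence gives $\alpha_1\beta_1\le q$ and $\prod_j\alpha_j\le q(H_0)$. Part 1 follows. Part 2 is Lemma A.1 applied to a schedule attaining $Q_m^\infty$.

The first inequality in part 3 uses one segment per insight. For the second, take a schedule with all $\alpha_j\ge\alpha:=Q_m^\infty$. Let $w_k$ be the least integer with $\mathbb P[X_k\le w_k]\ge\alpha/K$. The event that $X_k<w_k$ for some $k$ has probability less than $\alpha$. Hence each segment can be completed on time with all $X_k\ge w_k$. Summing over segments gives $\sum_kw_k\le H_0$, so $Q_{\rm step}\ge\alpha/K$. ∎

## B Proof of Theorem 5.1

Let $\bar T=\min\{T,H'+1\}$ and $Z_h(s)=\mathbb E_b[(|s|+h-\bar T)_+\mid s]$.

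**Step 1: estimation error.** Given the earlier iterations, the examples of iteration $i$ are i.i.d. A union bound over $\mathcal W$ shows that the error rate of $\hat W_i$ exceeds $v$ with probability at most $e^{d-nv}$. Its expected error rate is therefore at most $(d+1)/n$.

On a fixed trace, the two verifiers disagree at a uniform cutoff with probability $|\hat T_i-\bar T|/H'$. For a test prompt $x$, define
$$E_i(x)=\mathbb E\Big[\sum_{s}\mathbb E_b\big[|\hat T_i-\bar T|\mid s\big]\ \Big|\ x\Big],$$
where $s$ runs over the contents of the $A$ slots before pass $i$. Training and testing use the same search, so
$$\mathbb E_x[E_i(x)]\le AH'(d+1)/n.\tag{2}$$

Define the *error* of a continuation from $s$ in pass $i$ as the maximum of $\mathbb E_b[|\hat T_i-\bar T|\mid s']$ over its prefixes $s'$ that extend $s$. This bounds $|\hat Z_h-Z_h|$ at every newly generated prefix, and it bounds $|\hat T_i-\bar T|$ on the full trace. By Doob's maximal inequality, the error is at least $v$ with probability at most $\mathbb E_b[|\hat T_i-\bar T|\mid s]/v$.

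**Step 2: widths.** Fix a prompt with $Q_m\ge\theta$, so that $q\ge\theta$. Apply Lemma A.1 to an optimal schedule and drop the primes. The resulting schedule satisfies
$$\alpha_j\beta_j\ge\frac\theta{8m\log_2(4/\theta)},\qquad\beta_j\ge\frac q2\ge\frac\theta2,\qquad\beta_j\ge\frac12\max_{1\le i\le j}\beta_i.$$
Let $\nu_0=1$, and let $\nu_j$ be the least power of two that is at least $\Lambda\max_{1\le i\le j}\beta_i$. The $\nu_j$ are nondecreasing, $\nu_r=\bar\nu$, and
$$\nu_j\alpha_j\ge2\log(2m/\varepsilon),\qquad\nu_j\le4\Lambda\beta_j.\tag{3}$$

Let $\mathcal E$ be the event that, for every $1\le j\le r$, the first $\nu_j$ continuations from every slot in every pass have error below $\delta\beta_j/16$. By Step 1 and (3),
$$\mathbb P[\mathcal E^c\mid x]\le\sum_{j\le r}\sum_{i\le m}\frac{16\nu_jE_i(x)}{\delta\beta_j}\le\frac{64m\Lambda}\delta\sum_{i\le m}E_i(x).$$
By (2) and the choice of $n$, the right side has mean at most $\varepsilon/2$.

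By induction over passes, every token stored in a slot of width $\nu$ was generated in one of the first $\nu$ continuations from some slot. Hence, on $\mathcal E$, all scores along traces eligible at width $\nu_j$ are accurate to within $\delta\beta_j/16$. This includes inherited scores.

**Step 3: one segment per pass.** Put $\ell_j=t_j+(j-1)(\delta-1)$. Call a prefix $s$ *$j$-ready* if
$$T_{k_j}\ge|s|\qquad\text{and}\qquad\mathbb P_b[T_{k_j}\le\ell_j+\delta-1\mid s]\ge\tfrac12 .$$
The empty prefix is $0$-ready.

Suppose that before pass $j$ a slot of width $\nu_{j-1}$ holds a $(j-1)$-ready prefix. By Assumption 4.1, each of its continuations has $T_{k_j}\le\ell_j$ with probability at least $\alpha_j/2$. By (3), one of the first $\nu_j$ continuations does so, except with probability $\varepsilon/(2m)$. Call such a continuation *timely*.

We claim that if $j<r$, a timely continuation exists and $\mathcal E$ holds, then pass $j$ leaves a $j$-ready prefix in a slot of width $\nu_j$.

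Let $h$ be the multiple of $\delta$ in $[H-t_j+\delta,\ H-t_j+2\delta-1]$. Since $j\le m-1$, we have $h+\ell_j\le H'+1$. Define
$$\varphi(v)=\mathbb E[(h-v-S_{k_j,K})_+],\qquad\gamma=\varphi(0)-\varphi(\delta).$$
Then $\gamma\ge\delta\,\mathbb P[S_{k_j,K}\le h-\delta]\ge\delta\beta_j$. Also $\gamma\ge\varphi(0)/G$, because $(y-\delta)_+\le(1-\delta/h)y$ for $y\in[0,h]$. So the interval
$$[\varphi(0)-3\gamma/8,\ \varphi(0)-\gamma/8]$$
lies in $[\delta\theta/4,H'+1]$, and its endpoints have ratio at least $1+\frac1{4G}$. It therefore contains a grid threshold $z$.

For any prefix with $|s|\le\ell_j$ and $T_{k_j}\ge|s|$, the cap on $T$ has no effect on $Z_h$. Assumption 4.1 then gives
$$Z_h(s)=\mathbb E_b[\varphi(T_{k_j}-|s|)\mid s].\tag{4}$$
Eligible scores are accurate to within $\gamma/8$. Thus every eligible prefix that ends exactly at a time $T_{k_j}\le\ell_j$ has score at least $\varphi(0)-\gamma/8\ge z$.

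Let $s$ be the prefix stored in slot $(h,z,\nu_j)$. The timely continuation shows that $s$ is nonempty and $|s|\le\ell_j$. If $T_{k_j}<|s|$, then the initial part of $s$ of length $T_{k_j}$ would be a shorter candidate. Hence $T_{k_j}\ge|s|$, and (4) yields
$$\varphi(0)-\gamma/2\ \le\ Z_h(s)\ \le\ \varphi(0)-\gamma\,\mathbb P_b[T_{k_j}\ge|s|+\delta\mid s].$$
So $s$ is $j$-ready, which proves the claim.

**Step 4: output.** Outside $\mathcal E^c$ and a further event of probability at most $\varepsilon/2$, pass $r$ generates a trace with $T\le\ell_r$. Since $\nu_r=\bar\nu$, on $\mathcal E$ all fitted times of generated traces are accurate to within $\delta/16$. Times are integers, so the emitted trace has
$$\bar T\le\ell_r+\delta-1\le H_0+m(\delta-1)\le H'.$$
In particular $T=\bar T$. Averaging over prompts completes the proof. ∎

**Remark B.1 (Computation and robustness).** Step 3 tolerates an additional score error of $\delta q/32\ge\delta\theta/32$. By Hoeffding's inequality, the scores can therefore be estimated by sampling. The algorithm then uses $m$ calls to a consistency oracle and $\mathrm{poly}(n,H')$ base samples.

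Alternatively, this slack allows Assumption 4.1 to hold only approximately. It suffices that each waiting time be conditionally stochastically no larger than $X_k$, and that the remaining time after insight $k$ be within Wasserstein-1 distance $\delta q/32$ of $S_{k,K}$. The first condition preserves the bound $\alpha_j/2$, and the second gives (4) up to the allowed error.

## C Proof of Theorem 5.2

Write $Q=Q_m$, $\lambda=\max\{p_*,q\}$ and $\theta=16KLQ/\lambda$. If $\theta>q$, the second term of the maximum is at most $8/q$. It therefore suffices to prove $N^\star\ge cd/(d_0\zeta)$ in two cases:

- $\zeta=q$, without further conditions;
- $\zeta=K^2L\theta$, when $\theta\le q$.

In both cases $\zeta\ge Q$. Sections C.1–C.3 treat the second case, and the first is obtained at the end of C.3.

### C.1 What $j$ Iterations Can Reach

For $k<l$ and integers $t,t'$, put $\alpha=\mathbb P[t+S_{k,l}\le t']$. Call $(k,t)\to(l,t')$ a *move* if

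- $\alpha\,b_l(t')\ge\theta$, or
- $l=k+1$ and $\alpha\ge\theta$.

The second kind accounts for a learner that can already finish reliably and learns from an unexpected failure. Let $t_j^*(l)$ be the least $t'$ such that $(l,t')$ is reachable from $(0,0)$ in at most $j$ moves, or $\infty$ if there is none.

**Lemma C.1.** For every $0\le k\le K$, $\ \mathbb P[t_m^*(k)+S_{k,K}\le H_0]<1/(8K)$.

*Proof.* For $k=0$ the probability is $q(H_0)\le Q\le1/(16KL)$, because $\theta\lambda\le1$.

Suppose the claim fails for some $k\ge1$. Take at most $m$ moves leading to $(k,t_m^*(k))$, and replace the last endpoint by $(K,H_0)$. This gives a schedule whose last segment has $\alpha\ge\theta/(8K)$ and $\beta=1$. Every other segment has $\alpha\beta\ge\theta$, or consists of one insight with $\alpha\ge\theta$. In the latter case $\alpha\ge p_*$ as well, so $\alpha q\ge\theta\lambda$ because $q\ge\theta$. Lemma A.1 now gives
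$$Q\ge\min\Big\{\frac\theta{8K},\ \frac{\theta\lambda}2,\ \frac q{8KL}\Big\}\ge\frac{\theta\lambda}{8KL}=2Q,$$
a contradiction. ∎

Define $\operatorname{rank}(k,t)$ as the least $j\in\{0,\dots,m\}$ with $t\ge t_j^*(k)$, or as $m+1$ if there is none. It is nonincreasing in $t$. For $k\ge1$ it takes values in
$$\mathcal J=\{1,\dots,\min\{m,K\}\}\cup\{m+1\}.$$

### C.2 The Verifiers

We first describe one prompt. Tokens lie in $[0,1)$ and $\pi_b$ is uniform. A verifier is specified by a *key* $y^j\in[0,1)^H$ for each $j\in\mathcal J$, extended by zeros after time $H$. Let $f_k(w)=\mathbb P[X_k=w\mid X_k\ge w]$, with value $1$ where this is undefined.

The verifier scans the trace. Its *level* is the largest rank of the pairs $(k,T_k)$ reached so far, initially $0$. At time $t$, while waiting for insight $k$, it performs a test of *index*
$$j=\max\{\text{level},\operatorname{rank}(k,t)\}.$$
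The test fires, and sets $T_k=t$, if
$$(a_t+y^j_t)\bmod1\ <\ f_k(t-T_{k-1}).$$
The verifier accepts from time $T_K$ on. Under $\pi_b$ each test fires with the prescribed hazard. So Assumption 4.1 holds with the given laws for every choice of keys.

### C.3 One Iteration Reveals One Key

For $1\le j\le m$, the *$j$-censored run* is the same scan, except that tests of index above $j$ never fire. It depends only on keys of index at most $j$. A trace *leaks at $j$* if $\min\{T,H+1\}$ differs between the true and censored runs.

**Lemma C.2.** Fix a trace.

1. Fix the keys of index below $j$, and draw the others independently and uniformly. The trace leaks at $j$ with probability at most $\zeta$.
2. Fix the keys of index at most $m$, and draw $y^{m+1}$ uniformly. Then $\mathbb P[T\le H_0]\le1/8$.

*Proof.* We use one observation in both parts, with $j=m+1$ in part 2. Suppose insight $k$, found at time $t$, is the last one after which the level is below $j$. Then $t\ge t^*_{j-1}(k)$. If insight $k+1$ is found, its test has rank at least $j$, and so do all earlier tests for that insight. Thus all tests after time $t$ have index at least $j$ and read fresh uniform key coordinates. Conditional on the run up to time $t$, each such sequence of later waiting times has the same probability as under $\pi_b$.

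*Part 1.* The two runs agree until a test of index above $j$ fires. Say this first happens for insight $l$ at time $t'$, so that $t'<t_j^*(l)$. A leak requires this event, and it requires one of the two runs to accept by time $H$.

Suppose first that the level just before $t'$ is below $j$. By the observation, this has probability at most
$$\mathbb P[t^*_{j-1}(l-1)+X_l<t_j^*(l)]\le\theta .$$
The inequality holds because otherwise a move of the second kind would contradict the definition of $t_j^*(l)$. Summing over $l$ gives $K\theta$.

Suppose next that the level just before $t'$ equals $j$. Let $k\le l-2$ be as in the observation. After time $t'$, the true run accepts by time $H$ with conditional probability $b_l(t')$. In the censored run, insight $l$ comes later than $t'$, and every remaining test is fresh or suppressed. Suppression can only lengthen waiting times, so this run accepts by time $H$ with conditional probability at most $b_l(t')$.

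Since $b_l$ is nonincreasing, the pair $(k,l)$ contributes at most $2\mathbb E[Y]$, where
$$Y=b_l(V)\,\mathbb I\{V<t_j^*(l)\},\qquad V=t^*_{j-1}(k)+S_{k,l}.$$
For $y>0$, let $v$ be the largest integer below $t_j^*(l)$ with $b_l(v)\ge y$. There is no move from $(k,t^*_{j-1}(k))$ to $(l,v)$, so
$$\mathbb P[Y\ge y]=\mathbb P[V\le v]\le\theta/y.$$
Integrating over $y\in(0,1]$ gives $\mathbb E[Y]\le\theta\log(e/\theta)\le\theta L$. There are $K(K-1)/2$ pairs, so the total probability is at most $K\theta+K(K-1)\theta L\le\zeta$.

*Part 2.* Lemma C.1 gives $t_m^*(K)>H_0$, so a run with $T\le H_0$ ends at level $m+1$. By the observation and Lemma C.1, its probability is at most
$$\sum_{k<K}\mathbb P[t_m^*(k)+S_{k,K}\le H_0]\le\frac18 .\qquad∎$$

For the case $\zeta=q$, give every pair with $k\ge1$ rank $m+1$. Censored runs then never accept. A fixed trace leaks with probability $q$ and succeeds with probability $q(H_0)\le1/8$. So Lemma C.2 holds in this case too.

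### C.4 Making the Class Small

Note that $K\le H$, since $q(H_0)>0$. First round all key coordinates down to multiples of $1/B$, where $B=\lceil64H^4/Q\rceil$. On a fixed trace there are at most $(K+1)\cdot H\cdot KH\le2H^4$ possible tests, counted by index, time and hazard value. Rounding a uniform key changes each test with probability at most $2/B$. So the probabilities in Lemma C.2 change by at most $Q/16$.

For rounded keys, the tokens fall into at most $B(KH+1)$ classes on which all tests up to time $H$ are constant. Lemma C.2 involves at most $K+1$ distinct events, each determined by the token classes and the keys.

For each index, draw a list of $M$ independent rounded keys. Apply Hoeffding's inequality with a union bound over the index, the event, the token classes and the values of all other rounded keys. There are $\exp(O(KH\log B))$ choices. Thus lists of size
$$M=O(K^3H\log B/Q^2)$$
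exist such that replacing one uniform rounded key by a uniform member of its list changes each probability by at most $Q/(16(K+1))$, whatever the other keys are.

Replace the random keys one at a time. With keys drawn from the lists, Lemma C.2 holds with the bounds $\zeta+Q/8\le2\zeta$ and $1/8+Q/8\le1/4$. The logarithm of the number of verifiers is at most $(K+1)\log M\le d_0$.

### C.5 Completing the Proof

Let $\rho$ be uniform on $P=\lfloor d/d_0\rfloor$ prompts, each with its own independent keys from these lists. Then $\log|\mathcal W|\le d$. Consider a learner that uses at most $N$ rollouts. We may assume that its traces have length $H$ and that it sees $\min\{T,H+1\}$.

Fix a prompt $x$ and put $n_0=\lfloor1/(16\zeta)\rfloor$. In a modified interaction, answer the rollouts on $x$ in iteration $j$ by the $j$-censored run, and answer all other rollouts truthfully.

In this interaction, the traces of iteration $j$ are independent of the keys of $x$ with index at least $j$. So one of the first $n_0$ rollouts on $x$ leaks with probability at most $2\zeta n_0\le1/8$. The returned policy is independent of the key $y^{m+1}$ of $x$, so it succeeds on $x$ with probability at most $1/4$.

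The true and modified interactions agree until a leak occurs. If $N_x$ is the number of rollouts on $x$ in the true interaction, then
$$\mathbb P[\text{success on }x]\le\frac38+\mathbb P[N_x>n_0]\le\frac38+16\zeta\,\mathbb E[N_x].$$
Averaging over $x$ bounds the success probability by $3/8+16\zeta N/P$. Success probability $3/4$ for every verifier therefore requires $N\ge3P/(128\zeta)\ge cd/(d_0\zeta)$. ∎

## D Proofs for the Regimes and the Online Dynamics

### D.1 Proof of Theorem 5.3

For part 1 we use the argument of Maurer (2003). Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, every $u>0$ satisfies
$$q\le e^{uH}\prod_k\mathbb E[e^{-uX_k}]\le\exp\Big(-u(\mu-H)+\frac{u^2}2\sum_k\mathbb E[X_k^2]\Big).$$
Optimizing gives $q\le\exp(-(1-\xi)^2K_{\rm eff}/2)$. Now apply the first term of Theorem 5.2.

If $\xi\ge1$, then Markov's inequality for the integer variable $T$ gives
$$q\ge1-\frac{\mu}{H+1}\ge\max\Big\{\frac1{H+1},\,1-\frac1\xi\Big\}.$$
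Part 2 follows from (1), Lemma 4.3 and $K\le H$. If $\xi\ge2$, then $q\ge1/2$, and the same results give part 3. ∎

### D.2 Binomial Estimates

In the negative binomial model, let $k\le w\le k/p$ be integers and put $v=pw/k$. Then $\mathbb P[S_{0,k}\le w]=\mathbb P[\mathrm{Bin}(w,p)\ge k]$ and $w\,\mathrm{KL}(k/w\,\|\,p)=kI(v)$. Hence
$$\frac{e^{-kI(v)}}{\sqrt{8k}}\ \le\ \mathbb P[S_{0,k}\le w]\ \le\ e^{-kI(v)}.\tag{5}$$
The upper bound is Chernoff's. The lower bound follows from
$$\mathbb P[\mathrm{Bin}(w,p)=k]=e^{-kI(v)}\,\mathbb P[\mathrm{Bin}(w,k/w)=k]$$
and the standard estimate $\mathbb P[\mathrm{Bin}(w,k/w)=k]\ge1/\sqrt{8k}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7).

A median of $\mathrm{Bin}(H,p)$ is at least $\lfloor Hp\rfloor$, so $q\ge1/2$ when $\xi\ge1$. Finally, $Q_m\ge p^K$ and $1/p\le\mu$. Thus $\log(1/Q_m)$ and $1/p_*$ are polynomially bounded in $\mu$.

### D.3 Proof of Proposition 5.4

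The first claim follows from (1) and Section D.2.

For $m\ge K$, the schedule $k_j=t_j=j$ has $\alpha_j=p$ and $\beta_j\ge q$. Hence $pq\le Q_m\le q$. If $\xi\le1$, then (5) gives $\log(1/q)=KI(\xi)+O(\log 2K)$. If $\xi\ge1$, then $q\ge1/2$ and $I(1)=0$. The second claim follows. ∎

### D.4 Proof of Theorem 6.1

Write $I=I(1/\sigma)$, and note that $I\le\log\sigma$. Lemma 4.3 and (5) give
$$Q_m\le q(H_0)^{1/m}\le e^{-KI/m}.$$

Conversely, divide the insights into $m$ segments of size at most $K/m+1$, and allow $H_0/K$ tokens per insight. By (5),
$$Q_m^\infty\ge\frac{e^{-KI/m}}{\sigma\sqrt{8K}}.$$
Since $q\ge1/2$, Lemma 4.3 gives $Q_m\ge Q_m^\infty/(48K)$. Part 1 now follows from Proposition 5.4, because $\sigma\le\mu$ and $H\le2\mu$.

For part 2, apply Theorem 5.1 with $\theta=Q_m$, $\varepsilon=1/4$ and $\delta=1+\lfloor\eta H_0/m\rfloor$. Then $m(\delta-1)\le\eta H_0$ and $G=O(m\sigma/\eta)$. The explicit formula for $n$ depends only on $m$, $G$, $\theta$ and $d$, and $\log(1/\theta)=O(K\log(2\sigma))$. This gives the stated bound, with a polynomial independent of $p$. ∎
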